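# Order-Optimal SDP Rank Reduction up to Half the Barvinok–Pataki Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take a feasible system of $m$ linear equations, with positive semidefinite (psd) coefficient matrices, in an $n\times n$ psd unknown. We ask how well a psd matrix of rank $d$ can satisfy it, as measured by the ratio of the largest to the smallest relative constraint value. For $d\le\ln m$, So, Ye and Zhang obtained the ratio $O(m^{2/d}\ln m/d)$. We improve this to $O(m^2)$ for $d=1$ and to $O\big(m^{2/d}(k/d)^{1-2/d}\big)$ for $2\le d\le k$, where $k=\min\{n,\ln m\}$. Both bounds are attained in randomized polynomial time from an exact solution. Both are optimal up to absolute constants whenever $d$ is below the Barvinok–Pataki rank $r$. The main tool is a dimension-free lower bound on the Gaussian measure of the complement of a union of cylinders. Together with an extension to psd constraints of Jain's bound for large $d$, this determines the order of the worst-case error for all $d\le r/2$.

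*Key words:* Semidefinite Programming; Rank Reduction; Randomized Algorithm; Plank Theorems; Metric Embedding

---

## 1. Introduction

Let $m\ge3$, let $A_1,\dots,A_m\in\mathbb R^{n\times n}$ be symmetric psd matrices, and suppose that the system

$$A_i\bullet X=b_i\quad(i=1,\dots,m),\qquad X\succeq0\tag{1}$$

is feasible, where $P\bullet Q=\operatorname{Tr}(P^TQ)$. Let $r$ be the largest integer with $r\le n$ and $r(r+1)/2\le m$. By Barvinok [6] and Pataki [17], some solution has rank at most $r$. For a target rank $d<r$ one must in general settle for an $X_0\succeq0$ with

$$\beta\, b_i\le A_i\bullet X_0\le\alpha\, b_i\qquad(i=1,\dots,m),\tag{2}$$

where $0<\beta\le\alpha$. Since $X_0$ can be rescaled, only $\alpha/\beta$ matters. We call its least possible value the *distortion* of $X_0$. Let $D(m,n,d)$ be the supremum, over feasible systems (1), of the infimal distortion in rank at most $d$.

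So, Ye and Zhang [19] showed that Gaussian rounding achieves (2), for every $d\ge1$, with

$$\alpha=1+\max\{t,\sqrt t\},\qquad \beta\ge\frac1{e(2m)^{2/d}},\qquad\text{where } t=\frac{12\ln(4m\min\{\sqrt{2m},n\})}{d}.\tag{3}$$

For $d>\ln m$ their theorem gives distortion $1+O(\sqrt{\ln m/d})$. For rank-one $A_i$, Jain [11] recently reduced this error to $O(\epsilon(m,d))$, where

$$\epsilon(m,d)=\sqrt{\ln(e+m/d^2)/d},$$

and thereby settled a conjecture of Larsen and Nelson [12]. His estimate is additive, and it bounds the distortion only when $d$ is at least of order $\ln m$. For smaller $d$, including every fixed rank, the bound $O(m^{2/d}\ln m/d)$ from (3) has to our knowledge remained the best. Our main result improves it.

**Theorem 1.1** *Suppose that (1) is feasible, and let $k=\min\{n,\ln m\}$. In each of the following cases, some $X_0\succeq0$ of rank at most $d$ satisfies (2).*

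*(a) $1\le d\le k$, with*

$$\alpha=\frac{16k}{d},\qquad \beta=\begin{cases}\dfrac{k}{10m^2}&\text{for } d=1,\\[2ex] \dfrac1{2e}\Big(\dfrac{k}{dm}\Big)^{2/d}&\text{for } d\ge2.\end{cases}\tag{4}$$

*The distortion is thus at most $160m^2$ for $d=1$, and at most $32e\,m^{2/d}(k/d)^{1-2/d}$ for $d\ge2$.*

*(b) $d>\ln m$, with $\beta=1$ and $\alpha=1+C\epsilon(m,d)$ for an absolute constant $C$.*

*Given a solution of (1), such an $X_0$ can be found in randomized polynomial time.*

These bounds have matching lower bounds.

**Theorem 1.2** *There is an absolute constant $c>0$ such that, for all $1\le d<r$,*

$$D(m,n,d)\ge\begin{cases}c\,m^2&\text{for } d=1,\\ c\,m^{2/d}(k/d)^{1-2/d}&\text{for } 2\le d\le\ln m,\\ 1+c\sqrt{1-d/r}\;\epsilon(m,d)&\text{for } d>\ln m.\end{cases}$$

*These bounds hold even when all the $A_i$ have rank one.*

**Remarks.**

(i) For $n\ge\ln m$ and $m\to\infty$, the orders of magnitude compare as follows.

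| Rank | Bound of [19] | Optimal distortion |
|---|---|---|
| $d=1$ | $m^2\ln m$ | $m^2$ |
| $d=2$ | $m\ln m$ | $m$ |
| fixed $d\ge3$ | $m^{2/d}\ln m$ | $m^{2/d}(\ln m)^{1-2/d}$ |

The gain is unbounded whenever $d=o(\ln\ln m)$. For $\ln\ln m\le d<\ln m\le n$, Theorem 1.2 shows that (3) already has the right order.

(ii) The main contributions are part (a) and its matching lower bound. The rate in (b) and the iteration behind it are Jain's. We include a short proof for general psd constraints in order to cover all ranks. Lower bounds with this rate are known for point sets, from Larsen and Nelson [12] and Alon and Klartag [1].

(iii) Running times refer to real arithmetic, with Gaussian sampling and spectral decomposition as primitives.

## 2. Proof of the Main Result

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms.

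We begin with the usual normalization (cf. [19]). Let $X$ solve (1) and put $U=X^{1/2}$. If $b_i>0$, then $A_i'=UA_iU/b_i$ is psd with trace one. If $b_i=0$, then $UA_iU=0$, so every matrix $UX_0'U$ satisfies constraint $i$; in this case we put $A_i'=I/n$. If $\beta\le A_i'\bullet X_0'\le\alpha$ for all $i$, then $X_0=UX_0'U$ satisfies (2), and its rank is at most that of $X_0'$. Theorem 1.1 therefore reduces to the following.

**Theorem 1.1′** *Let $A_1,\dots,A_m\in\mathbb R^{n\times n}$ be psd with trace one, and let $d,\alpha,\beta$ be as in either case of Theorem 1.1. One can find, in randomized polynomial time, an $X_0\succeq0$ of rank at most $d$ with*

$$\beta\le A_i\bullet X_0\le\alpha\qquad(i=1,\dots,m).\tag{5}$$

For part (a), we repeat the rounding step of [19] and test each outcome.

> **Algorithm 1** Procedure RepeatRound
>
> 1. Draw $G\in\mathbb R^{n\times d}$ with independent standard Gaussian entries, and set $X_0=GG^T/d$.
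> 2. If $X_0$ satisfies (5), return it. Otherwise go back to step 1.

With $\beta$ as in (4), the expected number of violated constraints can tend to infinity, so a union bound does not suffice. We show instead that the probability of no violation obeys a Poisson-type lower bound, however the constraints are correlated.

**Proposition 2.1** *Let $u_1,\dots,u_l\in\mathbb R^n$ be unit vectors, let $\rho_1,\dots,\rho_l>0$, and let $G\in\mathbb R^{n\times d}$ be standard Gaussian. Put $\mu=\sum_i\rho_i^d$ and $\kappa_d=2^{1-d/2}/\Gamma(d/2)$. Put $\tau=\mu^2/2$ if $d=1$, and $\tau=0$ if $d\ge2$. Then*

$$\Pr\big(|G^Tu_i|\ge\rho_i\text{ for all }i\big)\ge\exp(-\kappa_d\mu-\tau).\tag{6}$$

The proof combines two known techniques. Step 1 adapts Lieb's argument for the separation of points in Coulomb ground states (see [18]). Step 2 is the Alexandrov–Bakelman–Pucci contact set argument, as used by Cabré [8]. For $d=1$ the construction amounts to Bang's lemma [5], which Ball [3] and Bakaev and Polyanskii [2] used to estimate the volume left uncovered by planks. For $d=2$ it is related to Ball's complex plank theorem [4] and to Ortega-Moreno's proof of that theorem [16].

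**Proof.** Let $\phi(t)=t^{2-d}/(d-2)$ for $d\ne2$ and $\phi(t)=-\ln t$ for $d=2$, with $\phi(0)=+\infty$ when $d\ge2$. In all cases $\phi'(t)=-t^{1-d}$ and $\phi(t)\ge-t$. The function $w\mapsto\phi(|w|)$ is superharmonic on $\mathbb R^d$ (concave if $d=1$) and harmonic away from $0$. For $V,Z\in\mathbb R^{n\times d}$ define

$$\Phi(V)=\sum_i\rho_i^d\,\phi(|V^Tu_i|),\qquad F_Z(V)=\Phi(V)+\tfrac12\|V-Z\|_F^2 .$$

The function $F_Z$ is lower semicontinuous, coercive and not identically infinite. It therefore attains a finite minimum. Let $E=\{V:|V^Tu_i|\ge\rho_i\text{ for all }i\}$.

*Step 1: every minimizer of $F_Z$ lies in $E$.* Suppose that $V$ is a minimizer and that $w_0=V^Tu_j$ satisfies $|w_0|<\rho_j$. For $w\in\mathbb R^d$ put $V_w=V+u_j(w-w_0)^T$. Then

$$V_w^Tu_j=w,\qquad V_w^Tu_i=V^Tu_i+(u_j^Tu_i)(w-w_0),$$

and $\frac12\|V_w-Z\|_F^2-\frac12|w|^2$ is affine in $w$. Hence

$$F_Z(V_w)=h(|w|)+g(w),\qquad h(t)=\rho_j^d\phi(t)+t^2/2,$$

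where $g$ is an affine function plus the terms of $\Phi(V_w)$ with $i\ne j$. Such a term is a finite constant if $u_j^Tu_i=0$. Otherwise it is a superharmonic function composed with a similarity of $\mathbb R^d$. So $g$ is superharmonic, and the minimum principle gives a $w_1$ with $|w_1|=\rho_j$ and $g(w_1)\le g(w_0)$.

Moreover, $h'(t)=t-\rho_j^dt^{1-d}<0$ on $(0,\rho_j)$, so $h(|w_1|)<h(|w_0|)$. Thus $F_Z(V_{w_1})<F_Z(V)$, a contradiction.

*Step 2: a change of variables.* On the open set $\{V:V^Tu_i\ne0\text{ for all }i\}\supseteq E$, the function $\Phi$ is smooth and harmonic. Indeed, in an orthonormal basis of $\mathbb R^n$ that begins with $u_i$, its $i$-th term is a harmonic function of the first row of $V$. On this open set define $T(V)=V+\nabla\Phi(V)$, and let

$$S=\{V\in E: V\text{ minimizes }F_{T(V)}\}.$$

The set $S$ is closed, because $E$ is closed and $\Phi$ and $T$ are continuous on it. For any $Z$, a minimizer $V$ of $F_Z$ lies in $E$, and stationarity gives $T(V)=Z$. Hence $T(S)=\mathbb R^{n\times d}$.

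At $V\in S$, the derivative $T'(V)=I+\nabla^2\Phi(V)$ is the Hessian of $F_{T(V)}$ at a minimizer, so it is psd. Its trace is $nd$, since $\Phi$ is harmonic. The arithmetic–geometric mean inequality gives $0\le\det T'(V)\le1$. By the area formula [10], every Borel function $f\ge0$ therefore satisfies

$$\int f(Z)\,dZ\le\int_Sf(T(V))\det T'(V)\,dV\le\int_Sf(T(V))\,dV.\tag{7}$$

*Step 3: comparison of Gaussian densities.* Put $\Psi(V)=\sum_i\rho_i^d|V^Tu_i|^{2-d}$, with $\Psi\equiv\mu$ if $d=2$. Let $V\in S$ and $Z=T(V)$. Differentiating $\Phi(tV)$ at $t=1$ gives $V\bullet\nabla\Phi(V)=-\Psi(V)$. Expanding $\|V+\nabla\Phi(V)\|_F^2$ then gives the equality in

$$\tfrac12\|V\|_F^2-\tfrac12\|Z\|_F^2=\Psi(V)-\tfrac12\|V-Z\|_F^2\le\Psi(Z)+\tau.\tag{8}$$

For the inequality there are three cases.

- If $d\ge3$, then $\Psi=(d-2)\Phi$, and $\Phi(V)\le F_Z(V)\le F_Z(Z)=\Phi(Z)$.
- If $d=2$, then $\Psi$ is constant.
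- If $d=1$, then $\Psi$ is $\mu$-Lipschitz, and $\mu t-t^2/2\le\mu^2/2$ for all $t$.

Let $\gamma$ be the standard Gaussian density on $\mathbb R^{n\times d}$, and take $f=\gamma e^{-\Psi-\tau}$. By (8), $f(T(V))\le\gamma(V)$ on $S$. Now (7) and Jensen's inequality give

$$\Pr(G\in E)\ge\int_S\gamma\ge\mathbb E\,e^{-\Psi(G)-\tau}\ge e^{-\mathbb E\Psi(G)-\tau}.$$

Each $G^Tu_i$ is standard Gaussian in $\mathbb R^d$, so $\mathbb E|G^Tu_i|^{2-d}=\kappa_d$. Thus $\mathbb E\Psi(G)=\kappa_d\mu$, and (6) follows. ∎

We will apply Proposition 2.1 to the constraints that have a dominant eigenvalue. The next proposition shows that the other constraints are much less likely to fail. It relies on standard Gaussian estimates.

**Fact 2.1** ([7, 20]) *If $\xi$ is a standard Gaussian vector and $f$ is 1-Lipschitz, then $\operatorname{Var}f(\xi)\le1$, and $\Pr(f(\xi)\ge\mathbb Ef(\xi)+t)\le e^{-t^2/2}$ for $t\ge0$. A standard Gaussian $n\times d$ matrix $G$ satisfies $\mathbb E\|G\|\le\sqrt n+\sqrt d$.*

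**Proposition 2.2** *Let the $A_i$ be psd with trace one, let $1\le d\le k$, and let $X_0=GG^T/d$.*

*(i) If $\|A_i\|\le1/2$, then $\Pr(A_i\bullet X_0\le\beta)\le(e\beta)^d$ for every $\beta>0$.*

*(ii) $\Pr(\max_iA_i\bullet X_0>16k/d)\le e^{-2k}$.*

**Proof.** Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A_i$. Then $d\,A_i\bullet X_0$ is distributed as $\sum_j\lambda_j\chi_j$, where the $\chi_j$ are independent chi-square variables with $d$ degrees of freedom.

(i) By concavity, $\ln(1+2\lambda/\beta)\ge2\lambda\ln(1+1/\beta)$ for $0\le\lambda\le1/2$. Markov's inequality gives

$$\Pr(A_i\bullet X_0\le\beta)\le e\,\mathbb Ee^{-A_i\bullet X_0/\beta}=e\prod_j\Big(1+\frac{2\lambda_j}{d\beta}\Big)^{-d/2},$$

and the same argument with the exponent multiplied by $d$ gives

$$\Pr(A_i\bullet X_0\le\beta)\le e^d\prod_j\Big(1+\frac{2\lambda_j}{\beta}\Big)^{-d/2}\le e^d(1+1/\beta)^{-d}\le(e\beta)^d .$$

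(ii) Suppose first that $k=\ln m$. By convexity, $-\ln(1-\lambda/2)\le\lambda\ln2$ on $[0,1]$. Hence

$$\mathbb E\exp(d\,A_i\bullet X_0/4)=\prod_j(1-\lambda_j/2)^{-d/2}\le2^{d/2}.$$

The probability in question is therefore at most $m2^{d/2}e^{-4k}\le e^{-2k}$.

If instead $k=n$, we use $A_i\bullet X_0\le\|G\|^2/d$. By Fact 2.1, $\mathbb E\|G\|\le2\sqrt k$ and $\Pr(\|G\|>4\sqrt k)\le e^{-2k}$. ∎

For part (b), we follow Jain [11] and look for a symmetric contraction that has many eigenvalues near $\pm1$ and is almost orthogonal to each $A_i$. He constructs one by a random walk. We optimize a random linear objective instead, as Eldan and Singh [9] do in discrepancy theory.

**Proposition 2.3** *Let the $A_i$ be psd with trace one, suppose that $\epsilon(m,n)\le10^{-4}$, and put $\eta=3000\,\epsilon(m,n)$. A polynomial-time procedure finds, with probability at least $1/2$, a matrix $Y\succeq0$ of rank at most $255n/256$ with $|A_i\bullet Y-1|\le2\eta$ for all $i$.*

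**Proof.** Put $\Lambda=\ln(e+m/n^2)$ and $s=\lfloor n/128\rfloor$. The hypothesis gives $n\ge10^8\Lambda\ge10^8$. Let $W$ be the symmetric part of a standard Gaussian $n\times n$ matrix. It is a standard Gaussian vector in the space of symmetric matrices. Since $H=0$ is strictly feasible below, strong duality gives

$$v:=\max\{W\bullet H:H=H^T,\ \|H\|\le1,\ |A_i\bullet H|\le\eta\ \forall i\}=\min_y\Big\{\eta\|y\|_1+\Big\|W-\sum_iy_iA_i\Big\|_*\Big\}.$$

The feasible set contains the Frobenius ball of radius $\eta\ge n^{-1/2}$ and lies in that of radius $\sqrt n$. So we can compute in polynomial time a feasible $H$ with $W\bullet H\ge v-\eta$.

Let $y$ be a dual minimizer and put $M=W-\sum_iy_iA_i$. Write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. Let $\delta_s=(\sum_{j>s}\sigma_j^2)^{1/2}$ denote the Frobenius distance to the matrices of rank at most $s$. We first show that $\delta_s(M)$ is likely to be large.

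Fix a symmetric $B$, and let $W'$ be an independent copy of $W$. We have $\delta_s(W-B)+\delta_s(W'-B)\ge\delta_{2s}(W-W')$, and $W-W'$ is distributed as $\sqrt2W$. Fact 2.1 gives $\mathbb E\|W\|\le2\sqrt n$ and $\mathbb E\|W\|_F\ge\sqrt{n(n+1)/2-1}\ge n/\sqrt2$. Therefore

$$\mathbb E\,\delta_s(W-B)\ge\tfrac1{\sqrt2}\,\mathbb E\big(\|W\|_F-\sqrt{2s}\,\|W\|\big)\ge0.3\,n .$$

Since $\delta_s$ is 1-Lipschitz,

$$\Pr\big(\delta_s(W-B)\le n/5\big)\le e^{-n^2/200}.\tag{9}$$

Next we use Maurey's sampling argument (see [20]). Let $R=2n^{3/2}/\eta$ and $\ell=\lfloor10^{-4}n^2/\Lambda\rfloor\ge n^2/(2\cdot10^4\Lambda)$. Each point of $K=\operatorname{conv}\{\pm RA_i\}$ is the mean of a distribution on the matrices $\pm RA_i$, and $\|A_i\|_F\le1$. Averaging $\ell$ independent samples shows that the point is within Frobenius distance $R/\sqrt\ell\le n/10$ of an average of $\ell$ of these matrices. The logarithm of the number of such averages is at most

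$$\ell\ln\big(e(1+2m/\ell)\big)\le\ell\ln\big(4\cdot10^4e\Lambda e^\Lambda\big)\le13\ell\Lambda\le n^2/400 .$$

By (9), with probability at least $1-e^{-n^2/400}$ we have $\delta_s(W-B)\ge n/10$ for all $B\in K$. By Markov's inequality, $\|W\|_F\le2n$ with probability at least $3/4$.

Suppose that both events occur. Then $\eta\|y\|_1\le v\le2n^{3/2}$, so $\sum_iy_iA_i\in K$. Hence $\delta_s(M)\ge n/10$ and $\sigma_{s+1}(M)\ge\sqrt n/10\ge1$. Von Neumann's trace inequality gives

$$\eta\|y\|_1+\|M\|_*-\eta\le W\bullet H\le\eta\|y\|_1+\sum_j\sigma_j(M)\sigma_j(H).$$

Thus $\sum_j\sigma_j(M)(1-\sigma_j(H))\le\eta$. All terms are nonnegative, so $\sigma_{s+1}(H)\ge1-\eta$.

One of the psd matrices $I\pm H$ therefore has at least $(s+1)/2\ge n/256$ eigenvalues in $[0,\eta]$. Setting these eigenvalues to zero changes its inner product with each $A_i$ by at most $\eta$, and produces the required $Y$. ∎

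**Proof of Theorem 1.1′.** (a) Let $J=\{i:\|A_i\|>1/2\}$. For $i\in J$, let $u_i$ be a unit top eigenvector of $A_i$, so that $A_i\bullet X_0\ge|G^Tu_i|^2/(2d)$. Apply Proposition 2.1 to these vectors with $\rho_i=\sqrt{2d\beta}$.

If $d\ge2$, Stirling's bound $\Gamma(d/2+1)\ge\sqrt{\pi d}\,(d/2e)^{d/2}$ gives

$$\kappa_d\mu\le\frac{md\,(d\beta)^{d/2}}{\Gamma(d/2+1)}\le m\sqrt{d/\pi}\,(2e\beta)^{d/2}=\frac k{\sqrt{\pi d}}\le\frac k2 .$$

If $d=1$, then $\mu\le\sqrt{k/5}$ and $k\ge1$, so $\kappa_1\mu+\tau\le\sqrt{2k/(5\pi)}+k/10\le k/2$. In both cases,

$$\Pr(A_i\bullet X_0\ge\beta\text{ for all }i\in J)\ge e^{-k/2}.\tag{10}$$

By Proposition 2.2(i), the lower bound fails for some $i\notin J$ with probability at most $m(e\beta)^d$. Since $m\ge e^k$,

$$m(e\beta)^d\le\begin{cases}(e/10)\,ke^{-k}\le\frac15e^{-k/2}&\text{for } d=1,\\ k^2e^{-k}/16\le e^{-2}e^{-k/2}&\text{for } d\ge2.\end{cases}$$

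By Proposition 2.2(ii), some upper bound fails with probability at most $e^{-2k}\le\frac14e^{-k/2}$. Subtracting both failure probabilities from (10), we obtain

$$\Pr\big(X_0\text{ satisfies (5)}\big)\ge\tfrac12e^{-k/2}\ge\frac1{2\sqrt m}.$$

So RepeatRound stops after at most $2\sqrt m$ rounds in expectation.

(b) We may assume that $n>d$, since otherwise $X_0=I$ works. Put $x=6000\cdot512\,\epsilon(m,d)$. Since $d>\ln m$, the distortion given by (3) is bounded by an absolute constant. After rescaling, this proves the claim when $x>1/2$.

Suppose that $x\le1/2$. Repeat the procedure of Proposition 2.3 until it succeeds. Factor $Y=UU^T$ with $U$ of full column rank, and replace each $A_i$ by the trace-one matrix $U^TA_iU/(A_i\bullet Y)$. Continue until the dimension is at most $d$.

If $n_0>\dots>n_t>d$ are the dimensions at which the proposition is applied, then $n_{t-j}\ge(256/255)^jd$. Hence

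$$\epsilon(m,n_{t-j})\le(255/256)^{j/2}\epsilon(m,d).$$

In particular, the hypothesis of the proposition holds at every step, and the relative errors $2\eta$ sum to at most $x$.

Let $P$ be the product of the successive factors $U$. Then $PP^T$ has rank at most $d$, and $1-x\le A_i\bullet PP^T\le e^x$ for all $i$. Since $e^x/(1-x)\le1+6x$, the matrix $X_0=PP^T/(1-x)$ satisfies (5). ∎

**Remark.** The proof of (a) still works if $k$ is replaced by any $k'\in[1,k]$ in the definition of $\beta$. Each round then succeeds with probability at least $\frac12e^{-k'/2}$. For any fixed $\theta>0$, an expected $O(m^\theta)$ rounds thus give the same order of distortion, with a constant depending on $\theta$.

## 3. Some Applications of the Main Result

(i) *(Metric Embedding)* Let $v_1,\dots,v_N$ be distinct points of $\mathbb R^n$, and let $2\le d\le\min\{n,\ln N\}$. Apply Theorem 1.1(a) with $X=I$ to the $\binom N2$ matrices $(v_i-v_j)(v_i-v_j)^T$. Write $X_0=PP^T$ with $P\in\mathbb R^{n\times d}$. The linear map $v\mapsto P^Tv$ then embeds the points in $\mathbb R^d$ with bi-Lipschitz distortion

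$$O\big(N^{2/d}(\ln N/d)^{1/2-1/d}\big).$$

Matoušek's bound [14], which is recovered in [19], has the exponent $1/2$ in place of $1/2-1/d$. We do not claim optimality here, since the systems in Theorem 1.2 need not come from point sets.

(ii) *(Quadratic Optimization)* Let $A_1,\dots,A_l,B_1,\dots,B_p$ be psd, with $m=l+p\ge8$ and $n\ge2$. Consider the problem

$$\text{minimize }\max_{j\le p}x^TB_jx\quad\text{subject to }x^TA_ix\ge1\quad(i=1,\dots,l).\tag{11}$$

Let $X$ be feasible for its SDP relaxation. Apply Theorem 1.1(a) with $d=1$ to all $m$ matrices, taking their values at $X$ as right-hand sides. Writing $X_0/\beta=xx^T$, we obtain a feasible $x$ of value at most $160m^2\max_jB_j\bullet X$.

Luo et al. [13] proved that for $p=1$ the worst-case gap is $\Theta(m^2)$. The same order therefore holds for every $p$, whereas (3) gives $O(m^2\ln m)$. If $x$ may be complex while the data remain real, the case $d=2$ gives the ratio $32e\,m$.

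## 4. Sharpness of the Main Result

All our examples have $A_i=u_iu_i^T$ for unit vectors $u_i$, and $b_i=1$, so that $X=I$ is feasible. We may use fewer than $m$ vectors, by repeating constraints. We may also use fewer than $n$ coordinates, by passing to a principal submatrix of $X_0$.

We need two standard facts about nets [20]. The unit sphere of $\mathbb R^N$ has a $\theta$-net of size at most $(1+2/\theta)^N$. If $H$ is symmetric, then $\|H\|\le2\max_u|u^THu|$, where $u$ ranges over any $\frac14$-net.

For small $d$, we combine the two effects behind the relaxation gaps of Nemirovski et al. [15] and Luo et al. [13]. One family of vectors detects the top eigenvalue of $X_0$, and a second detects its kernel. The second is built from the following set.

**Proposition 4.1** *Let $p=d+1$ and $R\ge1$. There is a set $\mathcal U$ of at most $(400R)^d$ unit vectors in $\mathbb R^p$ such that every singular psd matrix $Y\in\mathbb R^{p\times p}$ satisfies*

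$$\min_{u\in\mathcal U}u^TYu\le\frac{\operatorname{Tr}Y}{4pR^2}.$$

**Proof.** Let $\mathcal U$ consist of the vectors $x/|x|$ with $x\in\mathbb Z^p$ and $Rp\le\|x\|_1\le(R+2)p$. The integer $j=\|x\|_1$ takes at most $2p+1\le5^d$ values, and $j\le6Rd$. Each value accounts for at most $2^p\binom{j+d}d\le(28eR)^d$ vectors. This gives the size bound.

Choose $z\in\ker Y$ with $\|z\|_1=(R+1)p$. Round its coordinates independently to adjacent integers, so that the resulting vector $x$ has mean $z$. Then $\|x-z\|_1\le p$, so $x/|x|\in\mathcal U$ and $|x|^2\ge\|x\|_1^2/p\ge R^2p$. Also,

$$\mathbb E\,x^TYx=\sum_jY_{jj}\operatorname{Var}(x_j)\le\tfrac14\operatorname{Tr}Y .$$

Some outcome $x$ therefore gives the claimed bound. ∎

**Proof of Theorem 1.2.** *The case $d\le\ln m$.* Since $d<r\le n$, we have $d\le k$ and $p:=d+1\le n$. If $\ln m\le20d$, the claimed bound is at most $20e^{40}c$, and it follows from $D\ge1$ when $c$ is small. So assume that $\ln m>20d$.

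Put $q=1$ if $d=1$, and $q=\max\{1,\lfloor k/(2p)\rfloor\}$ otherwise. Then $qp\le n$ and $2q\le qp\le\frac12\ln m$. As $m>e^{20d}$, it follows that

$$5^{qp}\le m^{0.81}\le m/2,\qquad R:=\frac1{400}\Big(\frac m{2q}\Big)^{1/d}\ge\frac{m^{1/(2d)}}{400}\ge1 .$$

Split $\mathbb R^{qp}$ into $q$ coordinate blocks of dimension $p$. Take a $\frac12$-net of its unit sphere, together with a copy of $\mathcal U$ in each block. This uses at most $5^{qp}+q(400R)^d\le m$ vectors.

Let $X_0\succeq0$ be nonzero with rank at most $d$, scaled so that $\|X_0\|=1$. Some net vector $u$ has inner product at least $7/8$ with a unit top eigenvector, so $u^TX_0u\ge49/64$.

On the other hand, $\operatorname{Tr}X_0\le d$, so some diagonal block has trace at most $d/q$. This block is singular because $p>d$. Proposition 4.1 gives a constraint vector $u'$ with $u'^TX_0u'\le1/(4qR^2)$. The distortion is therefore at least

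$$3qR^2=3\cdot400^{-2}\,(m/2)^{2/d}q^{1-2/d}.$$

This proves the claim for $d=1$. For $d\ge2$, it follows from $q\ge k/(4p)\ge k/(8d)$.

*The case $d>\ln m$.* Put

$$N=\min\{r,2d\},\qquad\Lambda=\ln(e+m/d^2),\qquad L=\max\{1,\lfloor\Lambda/10\rfloor\}.$$

Then $\Lambda/20\le L\le d<N$. Split the coordinates of $\mathbb R^N$ into $t=\lceil N/L\rceil\le2N/L$ groups of size at most $L$, and choose the vectors as follows.

- If $\Lambda<10$, then $L=1$. Take the vectors $e_i$ and $(e_i+e_j)/\sqrt2$ for $i<j$. There are $N(N+1)/2\le m$ of them.
- If $\Lambda\ge10$, take a $\frac14$-net of the unit sphere in the span of each pair of groups. The number of vectors is at most $t^29^{2L}\le4d^2e^{0.44\Lambda}\le d^2(e^\Lambda-e)=m$.

Suppose that $X_0\succeq0$ has rank at most $d$ and distortion $1+\delta$. After rescaling $X_0$, the matrix $H=X_0-I$ satisfies $|u^THu|\le\delta$ for every chosen $u$. In either construction, each of the $t^2$ blocks of $H$ then has operator norm at most $2\delta$, and hence squared Frobenius norm at most $4L\delta^2$.

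Since $H$ has the eigenvalue $-1$ with multiplicity at least $N-d$,

$$N-d\le\|H\|_F^2\le4t^2L\delta^2\le16N^2\delta^2/L .$$

Finally, $(N-d)/N^2\ge(1-d/r)/(4d)$. Therefore $\delta^2\ge(1-d/r)\,\epsilon(m,d)^2/1280$. ∎

## 5. Conclusion

We have determined $D(m,n,d)$ up to absolute constants for $d\le\ln m$, and $D(m,n,d)-1$ up to absolute constants for $\ln m<d\le r/2$. In the first range, Gaussian rounding attains the optimal order once it is repeated $O(\sqrt m)$ times. The reason is Proposition 2.1, which remains effective after the union bound has become vacuous.

In the second range, $r/2$ can be replaced by $\theta r$ for any fixed $\theta<1$, with constants depending on $\theta$. Our bounds do not determine the order of $D(m,n,d)-1$ when $d>\ln m$ and $d/r$ tends to $1$ from below. There they differ by a factor of order $\sqrt{1-d/r}$.

## References

[1] N. Alon, B. Klartag, *Optimal Compression of Approximate Inner Products and Dimension Reduction*, Proc. 58th IEEE FOCS (2017), 639–650.

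[2] E. Bakaev, A. Polyanskii, *Optimal Partial Plank Coverings*, arXiv:2607.27483, 2026.

[3] K. Ball, *A Lower Bound for the Optimal Density of Lattice Packings*, International Mathematics Research Notices (1992), 217–221.

[4] K. Ball, *The Complex Plank Problem*, Bulletin of the London Mathematical Society **33** (2001), 433–442.

[5] T. Bang, *A Solution of the "Plank Problem"*, Proceedings of the American Mathematical Society **2** (1951), 990–993.

[6] A. I. Barvinok, *Problems of Distance Geometry and Convex Properties of Quadratic Maps*, Discrete and Computational Geometry **13** (1995), 189–202.

[7] S. Boucheron, G. Lugosi, P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[8] X. Cabré, *Elliptic PDE's in Probability and Geometry: Symmetry and Regularity of Solutions*, Discrete and Continuous Dynamical Systems **20** (2008), 425–457.

[9] R. Eldan, M. Singh, *Efficient Algorithms for Discrepancy Minimization in Convex Sets*, Random Structures and Algorithms **53** (2018), 289–307.

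[10] L. C. Evans, R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, 1992.

[11] V. Jain, *The Sharp Dimension Bound in the Johnson–Lindenstrauss Lemma*, arXiv:2608.13782, 2026.

[12] K. G. Larsen, J. Nelson, *Optimality of the Johnson–Lindenstrauss Lemma*, Proc. 58th IEEE FOCS (2017), 633–638.

[13] Z.-Q. Luo, N. D. Sidiropoulos, P. Tseng, S. Zhang, *Approximation Bounds for Quadratic Optimization with Homogeneous Quadratic Constraints*, SIAM Journal on Optimization **18** (2007), 1–28.

[14] J. Matoušek, *Bi-Lipschitz Embeddings into Low-Dimensional Euclidean Spaces*, Commentationes Mathematicae Universitatis Carolinae **31** (1990), 589–600.

[15] A. Nemirovski, C. Roos, T. Terlaky, *On Maximization of Quadratic Form over Intersection of Ellipsoids with Common Center*, Mathematical Programming **86** (1999).

[16] O. Ortega-Moreno, *The Complex Plank Problem, Revisited*, arXiv:2111.03961, 2021.

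[17] G. Pataki, *On the Rank of Extreme Matrices in Semidefinite Programs and the Multiplicity of Optimal Eigenvalues*, Mathematics of Operations Research **23** (1998), 339–358.

[18] S. Rota Nodari, S. Serfaty, *Renormalized Energy Equidistribution and Local Charge Balance in 2D Coulomb Systems*, arXiv:1307.3363, 2013.

[19] A. M.-C. So, Y. Ye, J. Zhang, *A Unified Theorem on SDP Rank Reduction*, Mathematics of Operations Research **33** (2008), 910–920.

[20] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
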